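# Coalition Values in Zero-Sum Polymatrix Games: Between Bondareva–Shapley and von Neumann

Claude

*Autonomous unpublished manuscript*

In a zero-sum polymatrix game a player need not have a unique equilibrium payoff, but every coalition has a value against its complement. We determine which set functions arise in this way. Among zero-sum set functions, they are exactly those satisfying the Bondareva–Shapley inequalities that survive one round of lift-and-project. For at most four players this condition is superadditivity, as in arbitrary zero-sum games. For five players it adds two inequalities, and for every odd $n\ge5$ it includes a facet involving $\Theta(2^n/\sqrt n)$ coalitions. We also show that in these games no coalition gains by colluding unless two neighbors do, and that the surplus can be divided so that every coalition receives at least half of its gain. A constant-sum voting game without a dictator arises, up to normalization, if and only if some two players form a winning coalition.

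## 1. Introduction

The paper in which von Neumann [15] proved the minmax theorem also proposes a way to use it when there are more than two players: let a coalition $S$ play against its complement $\bar S$, and record the value $v(S)$ of this two-person game. Cooperative game theory grew out of this *coalition function* (or characteristic function), and one of its first theorems says which functions occur. Call a set function *zero-sum* if $v(\emptyset)=0$ and $v(\bar S)=-v(S)$ for all $S$. Call it *superadditive* if $v(S\cup T)\ge v(S)+v(T)$ for all disjoint $S,T$. Then the coalition functions of finite zero-sum games are exactly the superadditive zero-sum functions (von Neumann and Morgenstern [16, §§25–26]).

A second multiplayer extension of minmax concerns *zero-sum polymatrix games*. Here the players are the nodes of a network, each uses one strategy in two-person games with all her neighbors, and the payoffs always total zero. Nash equilibria of these games can be computed by linear programming (Bregman and Fokin [4], Daskalakis and Papadimitriou [8], Cai and Daskalakis [7], Cai et al. [6]). But Cai et al. [6] also show that a player has no value in the equilibrium sense, since her payoff can differ between equilibria. We therefore return to von Neumann's notion of value and ask: *which coalition functions come from zero-sum polymatrix games?* With no bound on the number of strategies, one might expect all superadditive ones. This is false.

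EXAMPLE 1. Take five players, and suppose that every single player has value $-1$ and every pair has value $\eta$. A zero-sum game with these values exists precisely when $-2\le\eta\le 1/2$ [16, Chap. VIII]. The case $\eta=-2$ is majority rule, and when $\eta>0$ any two players beat the other three. A zero-sum *polymatrix* game with these values exists precisely when $-3/2\le\eta\le0$ (Theorem 4). So pairwise interaction can make a pair neither too weak nor too strong.

Our main result (Theorem 1) answers the question for any number of players. It concerns inequalities $\sum_S\mu_Sv(S)\le0$, where $\mu$ is a fractional partition of the players. Imposing all of them is the Bondareva–Shapley condition for a nonempty core [3, 13]. Imposing only those that come from true partitions is superadditivity. The polymatrix condition lies in between: impose those that survive one round of the lift-and-project procedure of Sherali and Adams [14] and Lovász and Schrijver [12].

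To our knowledge the question has not been studied before. Besides [16], the closest result is the theorem of Kalai and Zemel [11] that the totally balanced games are the minima of finitely many additive games. In our terms, it describes the coalitions of leaves in a star where only the center has a choice. Bulgakova and Petrosyan [5] study a different model of pairwise interaction, whose coalition function is convex. Work on team polymatrix games [1, 10] concerns the complexity of equilibria when teammates also play coordination games.

## 2. The main result

We begin with the definitions. Throughout, $V=\{1,\dots,n\}$ with $n\ge2$. A coalition is a nonempty subset of $V$, and it is *proper* if it is not $V$. We write $v(i)$ for $v(\{i\})$, and $a(T)$ for $\sum_{j\in T}a(j)$ when $a$ is a vector.

DEFINITION 1. A *polymatrix game* on a graph $(V,E)$ has a finite strategy set $A_i$ for each player, and payoff functions $p^{ij}:A_i\times A_j\to\mathbb R$ and $p^{ji}:A_j\times A_i\to\mathbb R$ for each edge $[i,j]$. We put $p^{ij}=0$ on nonedges. Player $i$ receives $p_i(s)=\sum_{j\ne i}p^{ij}(s_i,s_j)$, and the game is *zero-sum* if $\sum_ip_i(s)=0$ for all $s$.

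In that case $v(S)$ is the value of the two-person game in which one side chooses $(s_i)_{i\in S}$ to maximize $\sum_{i\in S}p_i(s)$, and the other chooses $(s_j)_{j\notin S}$ to minimize it. A set function is *polymatrix* if it arises in this way from some zero-sum polymatrix game.

DEFINITION 2. A nonnegative vector $\mu$ indexed by coalitions is *balanced* if $\sum_{S\ni j}\mu_S=1$ for all $j$. It is *doubly balanced* if, in addition, there is a symmetric nonnegative matrix $Y$ with

$$Y_{SS}=\mu_S\quad\text{and}\quad\sum_{T\ni j}Y_{ST}=\mu_S\qquad\text{for all coalitions }S\text{ and all }j\in V.\tag{1}$$

For example, take a random partition of $V$. Let $\mu_S$ be the probability that $S$ is a block, and $Y_{ST}$ the probability that both $S$ and $T$ are blocks. Then (1) holds.

DEFINITION 3. A *claim system* for $v$ consists of real numbers $a_S(j)$, one for each proper coalition $S$ and each $j\notin S$, such that

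$$a_S(\bar S)=v(S)\quad\text{for all proper }S,\tag{2}$$

$$a_S(T)+a_T(S)\le0\quad\text{for all disjoint coalitions }S,T.\tag{3}$$

One should think of $a_S(j)$ as the amount that $S$ can force the outsider $j$ to pay. When $v$ is zero-sum, the case $T=\bar S$ of (3) follows from (2).

THEOREM 1. *For a zero-sum set function $v$, the following are equivalent:*

(a) *$v$ is polymatrix;*

(b) *$v$ has a claim system;*

(c) *$\sum_S\mu_Sv(S)\le0$ for every doubly balanced $\mu$.*

We need two preliminaries. The first is an elementary *flow fact*: on a connected graph, any numbers on the nodes that sum to zero are the net result of transfers along the edges. (Use a spanning tree.)

The second is the transformation of Cai et al. [6, Lemma 2 and Theorem 3]; see also [7]. It replaces the edge games of a zero-sum polymatrix game by constant-sum games, with constants totaling zero, without changing any $p_i$. We may assume that the graph is connected, by adding edges with zero payoffs. Subtract half of each edge's constant from both of its payoffs, and use the flow fact to restore every $p_i$ by fixed transfers. Thus we may assume that *every edge game is zero-sum*. This has an immediate consequence.

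LEMMA 1. *If every edge game is zero-sum, then for each proper $S$,*

$$v(S)=\max_{(x_i)_{i\in S}}\ \sum_{j\notin S}\ \min_{s\in A_j}\ \sum_{i\in S}p^{ij}(x_i,s),\tag{4}$$

*where the $x_i$ are mixed strategies. In particular, $v(S)$ is the optimum of a linear program of polynomial size.*

PROOF. The payoffs on edges inside $S$ cancel, so $S$ receives $\sum_{j\notin S}\sum_{i\in S}p^{ij}(s_i,s_j)$. Against a pure profile of $\bar S$, the expectation of this sum under a correlated strategy of $S$ depends only on the marginals $x_i$. The minimum over profiles of $\bar S$ can be taken separately for each $j$. Q.E.D.

PROOF OF THEOREM 1. *(a) implies (b).* Let $(x_i^S)_{i\in S}$ attain the maximum in (4), and put

$$a_S(j)=\min_{s\in A_j}\sum_{i\in S}p^{ij}(x_i^S,s).\tag{5}$$

Then (2) holds. For disjoint $S,T$ we have

$$a_S(T)\le\sum_{i\in S,\,j\in T}p^{ij}(x^S_i,x^T_j),\qquad a_T(S)\le\sum_{i\in S,\,j\in T}p^{ji}(x^T_j,x^S_i).$$

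The right-hand sides sum to zero, which gives (3).

*(b) implies (a).* As in [16], each player's strategy is to name a coalition that contains her. We allow only proper coalitions and use the complete graph. Fix $M\ge\max_{S,j}|a_S(j)|$. If $i$ names $S$ and $j$ names $T$, let

$$p^{ij}(S,T)=\begin{cases}M\,\big(\mathbf 1[i\in T]-\mathbf 1[j\in S]\big)&\text{if }S\cap T\ne\emptyset,\\[6pt]\dfrac{a_S(j)}{|S|}-\dfrac{a_T(i)}{|T|}+\dfrac{a_T(S)-a_S(T)}{2|S||T|}&\text{if }S\cap T=\emptyset.\end{cases}\tag{6}$$

In both cases $p^{ji}(T,S)=-p^{ij}(S,T)$, so the game is zero-sum.

Suppose that all members of $S$ name $S$, and an outsider $j$ names $T$. If $T$ meets $S$, then $j$ pays the members of $S$ a total of $M|S\cap T|\ge a_S(j)$. Otherwise she pays them

$$a_S(j)-\frac{a_S(T)+a_T(S)}{2|T|}\ \ge\ a_S(j).$$

Hence $S$ can guarantee $a_S(\bar S)=v(S)$. Likewise $\bar S$ can guarantee $-v(S)$, so the value of $S$ is exactly $v(S)$.

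*(b) implies (c).* Taking $j\in S$ in (1) shows that $Y_{ST}=0$ whenever $T\ne S$ meets $S$. Since $v(V)=0$,

$$\sum_S\mu_Sv(S)=\sum_{S\ne V}\sum_{j\notin S}a_S(j)\sum_{T\ni j}Y_{ST}=\frac12\sum_{(S,T):\,S\cap T=\emptyset}Y_{ST}\big(a_S(T)+a_T(S)\big)\le0 .$$

*(c) implies (b).* Suppose that (2)–(3) has no solution. Farkas's lemma gives reals $\mu_S$ for proper $S$, and $Y_{ST}=Y_{TS}\ge0$ for disjoint $S,T$, such that $\sum_S\mu_Sv(S)>0$ and

$$\mu_S=\sum_{T\ni j,\ T\cap S=\emptyset}Y_{ST}\qquad\text{for all proper }S\text{ and all }j\notin S.$$

So $\mu$ is nonnegative and nonzero. For $i\ne j$,

$$\sum_{S\ni i,\ S\not\ni j}\mu_S=\sum_{S\ni i,\ T\ni j,\ S\cap T=\emptyset}Y_{ST},$$

and the right-hand side is symmetric in $i$ and $j$. Hence $\sum_{S\ni i}\mu_S$ does not depend on $i$, and we can scale $\mu$ and $Y$ so that it equals 1. Put $\mu_V=0$ and $Y_{SS}=\mu_S$, and set the remaining entries of $Y$ to zero. Then $\mu$ is doubly balanced and violates (c). Q.E.D.

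*Remark.* Multiply each constraint of the polytope of balanced vectors by $\mu_S$, and replace $\mu_S\mu_T$ by $Y_{ST}$ and $\mu_S^2$ by $\mu_S$. The result is Definition 2. Multiplying by $1-\mu_S$ adds nothing, because $1-\mu_S$ is a sum of other variables. So the doubly balanced vectors are exactly the first lift-and-project relaxation [12, 14] of the partitions.

By (b), the polymatrix functions form a polyhedral cone, and membership can be decided in time polynomial in the size of the table of $v$. By (c), membership is unaffected by adding an additive function whose total is zero.

## 3. Properties of coalition values

We now examine what pairwise interaction rules out. The *gain* of a coalition is $\Gamma(S)=v(S)-\sum_{i\in S}v(i)$, and the *surplus* is $\Gamma(V)$. For superadditive zero-sum $v$ we have $\Gamma\ge0$ and $\Gamma(S)+\Gamma(\bar S)=\Gamma(V)$, so $v$ is additive when the surplus is zero. Otherwise we call $u=\Gamma/\Gamma(V)$ the *normalization* of $v$. Whether $v$ is polymatrix depends only on $u$, and we apply the word to $u$ as well.

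A *voting game* is a monotone $u:2^V\to\{0,1\}$ with $u(S)+u(\bar S)=1$ for all $S$ and $u(i)=0$ for all $i$. It is the normalization of the superadditive zero-sum function $u(S)-|S|/n$. A coalition *wins* if $u(S)=1$.

Each of the following occurs in general zero-sum games.

(i) No pair gains anything, but larger coalitions do. Majority rule among five players is an example.

(ii) Every division of the surplus leaves some coalition with a tiny fraction of its gain. To see this, extend the lines of a projective plane of order $q$ to a maximal intersecting family of winning coalitions. In the resulting voting game the average line receives $(q+1)/(q^2+q+1)$. (Compare the cost of stability of Bachrach et al. [2].)

(iii) Minorities of a given size beat their complements, as in Example 1.

(iv) Games with the same coalition function have entirely different equilibrium payoffs.

Only the last of these can occur in zero-sum polymatrix games.

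**3.1. Collusion.** For weights $g_{ij}=g_{ji}$ on pairs of players, let $g[S]$ be the total weight of the pairs inside $S$. For disjoint $S,T$, let $g(S,T)$ be the total weight between them. The function $g[\cdot]$ is a graph game in the sense of Deng and Papadimitriou [9].

THEOREM 2. *Given a zero-sum polymatrix game, one can compute in polynomial time nonnegative weights $g$ on its edges, with total $\Gamma(V)$, such that*

$$g[S]\ \le\ \Gamma(S)\ \le\ g[S]+g(S,\bar S)\qquad\text{for all }S.$$

PROOF. Solve (4) for each singleton, write $a_i(j)$ for the claims (5), and put $g_{ij}=-a_i(j)-a_j(i)$. This is nonnegative by (3). It vanishes when $p^{ij}$ is constant, and hence off the original edges. By (2) the total weight is $-\sum_iv(i)=\Gamma(V)$.

If every member of $S$ plays her own max-min strategy $x_i^{\{i\}}$, then $S$ is guaranteed

$$\sum_{i\in S}\sum_{j\notin S}a_i(j)=\sum_{i\in S}v(i)+g[S].$$

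This is the lower bound. The upper bound is the lower bound for $\bar S$. Q.E.D.

The first corollary gives a local test under which the uniqueness of equilibrium payoffs, shown in [6] to fail in general, is restored.

COROLLARY 1. *In a zero-sum polymatrix game, $\Gamma(V)\le\sum_{[i,j]\in E}\Gamma(\{i,j\})$. If no two neighbors gain, then no coalition gains, every Nash equilibrium pays each player $v(i)$, and every profile of max-min strategies is a Nash equilibrium.*

PROOF. The inequality follows from $g_{ij}\le\Gamma(\{i,j\})$. If no two neighbors gain, then $\Gamma\equiv0$ and $\sum_iv(i)=0$. An equilibrium pays each player at least $v(i)$, hence exactly $v(i)$, and the same holds for a max-min profile. A player who deviates from a max-min profile leaves every other player $j$ at least $v(j)$, so she cannot profit. Q.E.D.

COROLLARY 2. *In a zero-sum polymatrix game one can compute in polynomial time a division $y\ge0$ of the surplus with $y(S)\ge\frac12\Gamma(S)$ for all $S$. No constant larger than $\frac12$ works for all $n$.*

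PROOF. Let $y(i)=\frac12\sum_jg_{ij}$. Then $y(S)=g[S]+\frac12g(S,\bar S)\ge\frac12\Gamma(S)$.

For the second statement, take $n\ge3$ and the voting game whose minimal winning coalitions are $V\setminus\{1\}$ and the pairs $\{1,j\}$. It is polymatrix by Theorem 3 below. If $y(V)=1$ and every winning coalition receives at least $\rho$, then

$$n-1=\sum_{j\ne1}y(\{1,j\})+(n-2)\,y(V\setminus\{1\})\ge(2n-3)\rho .$$

Now let $n$ grow. Q.E.D.

**3.2. Voting.** For voting games, Theorem 1 reduces to a very simple criterion.

THEOREM 3. *A voting game is polymatrix if and only if some pair of players wins.*

PROOF. Necessity follows from Corollary 1. Conversely, suppose that $\{1,2\}$ wins, and let $v(S)=u(S)-\frac12|S\cap\{1,2\}|$. This zero-sum function has normalization $u$, and it vanishes unless $S$ contains exactly one of the players 1 and 2. For such $S$, place a claim of $v(S)$ on the other of these two players. Let all remaining claims be zero.

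The left side of (3) is then zero unless $S$ and $T$ each contain one of the players 1 and 2. In that case it equals $u(S)+u(T)-1\le0$. Q.E.D.

In particular, for every $n\ge5$ some superadditive zero-sum function is not polymatrix: let five of the players decide by majority.

**3.3. Size.** For $1\le k\le n-1$, let $\varphi(k)$ be the average of $v$ over the coalitions of size $k$, divided by $k(n-k)$. Thus $\varphi(k)$ is the average amount that such a coalition wins per pair of opposed players, and $\varphi(n-k)=-\varphi(k)$.

THEOREM 4. *If $v$ is polymatrix, then $\varphi$ is nondecreasing. The converse holds for zero-sum functions $v$ that depend only on the size of the coalition.*

PROOF. Let $k+l\le n$, and average (3) over all disjoint $S,T$ with $|S|=k$ and $|T|=l$. Given $S$, the average of $a_S(T)$ is $l\,v(S)/(n-k)$. We obtain $kl\,(\varphi(k)+\varphi(l))\le0$. With $l=n-k-1$ this says $\varphi(k)\le\varphi(k+1)$.

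For the converse put $a_S(j)=|S|\,\varphi(|S|)$. Then (2) holds, and for disjoint $S,T$,

$$a_S(T)+a_T(S)=|S||T|\big(\varphi(|S|)-\varphi(n-|T|)\big)\le0.\tag{7}$$

Q.E.D.

In Example 1 the condition reads $-1/4\le\eta/6\le-\eta/6\le1/4$, that is, $-3/2\le\eta\le0$.

**3.4. Equilibrium payoffs.** An equilibrium pays each player at least $v(i)$. Every zero-sum payoff vector that satisfies these bounds strictly is possible.

PROPOSITION 1. *Let $v$ be polymatrix, and let $w\in\mathbb R^n$ satisfy $\sum_iw_i=0$ and $w_i>v(i)$ for all $i$. Then some zero-sum polymatrix game has coalition function $v$ and a unique Nash equilibrium, whose payoff vector is $w$.*

PROOF. Extend the game (6) by allowing each player to name $V$. Put $p^{ij}(V,V)=(w_i-w_j)/n$. For proper $S$, let $p^{ij}(S,V)=-p^{ji}(V,S)$ equal $a_S(j)/|S|$ if $j\notin S$, and $-M'$ if $j\in S$. If all members of $S$ name $S$, an outsider $j$ who names $V$ pays them exactly $a_S(j)$. So the coalition function is still $v$.

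When everyone names $V$, player $i$ receives $w_i$. By naming $\{i\}$ instead she would receive $v(i)<w_i$. Any other deviation also pays less than $w_i$ once $M'$ is large. Hence this profile is a strict equilibrium, and therefore an isolated one. The equilibria of a zero-sum polymatrix game form a convex set [6, Theorem 1], so it is the only one. Q.E.D.

## 4. Few players and many players

Theorem 1 describes the polymatrix cone through auxiliary variables. For up to five players we can eliminate them, but in general very long inequalities are unavoidable.

THEOREM 5. *Let $v$ be zero-sum and superadditive. If $n\le4$, then $v$ is polymatrix. If $n=5$, then $v$ is polymatrix if and only if*

$$\Gamma(V)\ \le\ \sum_{|S|=2}\Gamma(S)\ \le\ 4\,\Gamma(V).\tag{8}$$

PROOF. Additive functions are polymatrix, so assume that the surplus is positive (hence $n\ge3$) and pass to the normalization $u$. For $n=3$ it is majority rule, in which every pair wins. For $n=4$ it is determined by its values on the three pairs containing player 1, which form a point of $[0,1]^3$. Each corner of this cube is a voting game with a winning pair. Both cases follow from Theorem 3 and convexity.

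Let $n=5$, and write $u_S$ for the value of $u$ on a pair $S$. With surplus 1 we have $\varphi(1)=-1/20$ and $\varphi(2)=(\sum_Su_S-4)/60$. So (8) says $\varphi(1)\le\varphi(2)\le0$, and it is necessary by Theorem 4.

For sufficiency, call two pairs *adjacent* if they are disjoint. This makes the ten pairs into the Petersen graph. Its stable sets have at most four elements, and the six pairs that share exactly one player with a given pair induce a hexagon. The normalized superadditive functions satisfying (8) form the polytope

$$Q=\Big\{u\ge0:\ u_S+u_T\le1\text{ for adjacent }S,T,\quad 1\le\sum_Su_S\le4\Big\}.$$

Its integer points are polymatrix by Theorem 3. It remains to treat the fractional vertices.

*Step 1: a sufficient condition.* A *certificate* for $u$ consists of a probability vector $g\le u$ on the pairs and numbers $z(S,T)\ge0$ for adjacent $S,T$, such that

$$z(S,T)+z(T,S)\le1-u_S-u_T,\qquad\sum_Tz(S,T)=1-u_S-g[\bar S].\tag{9}$$

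We claim that a certificate makes $u$ polymatrix. The zero-sum function $u(S)-g[S]-\frac12g(S,\bar S)$ has normalization $u$. Define claims for it by $a_S(j)=\frac12g(S,\{j\})-r_S(j)$, where

$$r_S(j)=\begin{cases}g(S,\{j\})&\text{if }|S|=1,\\ z(S,\bar S\setminus\{j\})&\text{if }|S|=2,\\ \frac12\big(u_{\bar S}-g[\bar S]\big)&\text{if }|S|=3,\\ 0&\text{if }|S|=4.\end{cases}$$

In each case $r_S\ge0$ and $r_S(\bar S)=1-u(S)-g[\bar S]$, which gives (2).

Condition (3) reads $r_S(T)+r_T(S)\ge g(S,T)$. It is clear if $S$ or $T$ is a singleton, and it is automatic if $T=\bar S$. Otherwise $S$ and $T$ are adjacent pairs. Then $r_S(T)=1-u_S-g[\bar S]-z(S,T)$, and (9) gives

$$r_S(T)+r_T(S)\ge1-g[\bar S]-g[\bar T]=g(S,T).$$

This proves the claim. Note also that a certificate for $u$ yields one for every $u'$ with $g\le u'\le u$: for each $S$, add $u_S-u'_S$ to one of the numbers $z(S,T)$.

*Step 2: five certificates.* In the table, $ij$ stands for $\{i,j\}$, and $S\to T$ means $z(S,T)=1-u_S-u_T$. All unlisted entries of $g$ and $z$ are zero. Substitution verifies (9) in each row.

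| Row | $u$ | $g$ | $z$ |
|---|---|---|---|
| 1 | 0 on 12, 34; ½ elsewhere | ½ on 15, 25 | 12→34; 15→34; 25→34; 35→12; 45→12 |
| 2 | 0 on 12, 13; ½ elsewhere | ½ on 14, 23 | 12→35; 12→45; 13→25; 13→45; 24→13; 34→12 |
| 3 | ⅔ on 12, 13, 14; 0 on 15; ⅓ elsewhere | ⅓ on 23, 24, 34 | 45→23→15; 35→24→15; 25→34→15 |
| 4 | ¾ on 12, 13, 23; ¼ elsewhere | ¼ on 12, 13, 23, 45 | 14→25→34→15→24→35→14 |
| 5 | ⅔ on 12, 13, 23; 0 on 14; ⅓ elsewhere | ⅔ on 23; ⅓ on 45 | 34→25→14; 24→35→14; 14→23; 24→15; 34→15 |

*Step 3: fractional vertices with all coordinates at most ½.* Such a vertex $u$ is also a vertex of the smaller polytope $\{u\in[0,\frac12]^{10}:1\le\sum_Su_S\le4\}$. So it equals ½ on a set $H$ of between two and eight pairs, and 0 on the complementary set $Z$. The graph induced by $H$ is not bipartite, since otherwise $u$ would be the midpoint of two integer points of $Q$.

View $Z$ as a graph on the five players. It contains no triangle, because then $H$ would lie in a hexagon plus an isolated node. It does not contain all four pairs through a player, because then $H$ would lie in an induced matching.

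If no two pairs of $Z$ share a player, then $u$ is Row 1 after relabeling. Otherwise we may assume $12,13\in Z$. Then $23\in H$, and we may assume $14\in H$. So $u$ lies between the two vectors listed in Row 2, and it has a certificate.

*Step 4: fractional vertices with a coordinate above ½.* Suppose first that $u_S=1$ for some $S$. Then the neighbors of $S$ have value 0, and the other six coordinates lie on a hexagon. The fractional stable set polytope of a bipartite graph is integral, so $u$ would be a mixture of integer points of $Q$. Hence all coordinates are below 1. Also $\sum_Su_S\ne1$, since that face of $Q$ is a simplex with integer vertices.

Join two pairs in the support of $u$ if they are adjacent and $u_S+u_T=1$. An odd cycle in this graph would carry the value ½ throughout. But a pair of value above ½ has neighbors of value below ½, so the cycle would lie in its hexagon, which is impossible. Each component is therefore bipartite, and can be perturbed by adding $\varepsilon$ on one side and subtracting $\varepsilon$ on the other.

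Since $u$ is a vertex, there is only one component, its sides $A,B$ have different sizes, and $\sum_Su_S=4$. Say $u=t>\frac12$ on $A$ and $u=1-t$ on $B$, so that $t|A|+(1-t)|B|=4$. The set $A$ is stable, so $|A|\le4$. It follows that $|A|\le3$ and $|B|>4$, and then $t>\frac12$ gives $|A|+|B|\ge9$.

Every member of $B$ is a neighbor of $A$, and a stable set of size at most two has at most five neighbors. So $|A|=3$, and after relabeling there are two cases.

- If $A=\{12,13,14\}$, then $B$ consists of all six neighbors of $A$. This is Row 3.
- If $A=\{12,13,23\}$, then only 45 is adjacent to more than one member of $A$, so connectivity forces $45\in B$. This is Row 4 if $|B|=7$, and Row 5 after relabeling if $|B|=6$. Q.E.D.

Superadditivity can be tested three coalitions at a time, and the Bondareva–Shapley condition at most $n$ at a time. The polymatrix condition admits no such test.

THEOREM 6. *Let $n=2k+1\ge5$. The inequality*

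$$\sum_{|S|=k}v(S)\le0\tag{10}$$

*defines a facet of the cone of polymatrix functions. Moreover, there is a superadditive zero-sum $v$ that is not polymatrix but that, for each coalition $R$ of size $k$, can be made polymatrix by changing only $v(R)$ and $v(\bar R)$.*

Thus every valid inequality that excludes this $v$ involves all $\binom nk=\Theta(2^n/\sqrt n)$ coalitions of size $k$, or their complements.

PROOF. Inequality (10) is valid because $\varphi(k)\le\varphi(k+1)=-\varphi(k)$.

Let $h$ be the symmetric zero-sum function with $\varphi(s)=s-k$ for $s\le k$ and $\varphi(s)=s-k-1$ for $s>k$. Let $b$ be its claim system from Theorem 4. By (7), $b_S(T)+b_T(S)\le-1$ for disjoint $S,T$, unless $T=\bar S$ or $|S|=|T|=k$.

We claim that if a zero-sum function $f$ satisfies (10), then $f+Mh$ is polymatrix for all large $M$. Join two coalitions of size $k$ if they are disjoint. The neighbors of $S$ are the $k+1$ sets $\bar S\setminus\{j\}$. This graph is connected, because two coalitions that differ by one exchange have a common neighbor. By the flow fact and (10), there are numbers $\theta(S,T)$ on ordered pairs of neighbors with

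$$\theta(S,T)+\theta(T,S)\le0,\qquad\sum_T\theta(S,T)=k\,f(S).$$

Indeed, if $m\le0$ is the mean of $f$ on coalitions of size $k$, take antisymmetric transfers with net result $k(f(S)-m)$, and add $km/(k+1)$ to every entry.

For $|S|=k$ put $a_S(j)=f(S)-\theta(S,\bar S\setminus\{j\})$. Then $a_S(\bar S)=f(S)$, and $a_S(T)=\theta(S,T)$ for each neighbor $T$. For the other proper $S$ put $a_S(j)=f(S)/|\bar S|$. Now $a$ satisfies (2) for $f$, and it satisfies (3) wherever $b$ has no slack. So $a+Mb$ is a claim system for $f+Mh$ when $M$ is large, which proves the claim.

The function $h$ satisfies (10) with equality. By the claim, the cone spans the space of zero-sum functions, and the face defined by (10) spans a hyperplane. So this face is a facet.

Finally, let $f$ be $1$ on coalitions of size $k$, $-1$ on their complements, and $0$ elsewhere. Then $v=f+Mh$ violates (10). For a partition of $V$ into three coalitions, the sum of their values under $h$ is the sum of the three expressions $b_S(T)+b_T(S)$. This is at most $-1$, because the three sizes cannot all equal $k$. Hence $v$ is superadditive when $M\ge3$.

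For each $R$ of size $k$, lower $f(R)$ and raise $f(\bar R)$ by $\binom nk$. The resulting function satisfies (10). Choose $M$ large enough for the claim to apply to all of these finitely many functions. Q.E.D.

## 5. Other patterns of interaction

So far we have been free to choose the network. The same method settles the question when the network is prescribed. Write $N(I)$ for the set of neighbors of players in $I$.

THEOREM 7. *Fix a connected graph $(V,E)$. A zero-sum function $v$ is the coalition function of a zero-sum polymatrix game on this graph if and only if there are numbers $a_S(j)$ that satisfy (2) and*

$$a_S(J)+a_T(I)\le0\tag{11}$$

*for all proper $S,T$ and all $I\subseteq S\setminus T$, $J\subseteq T\setminus S$ with $N(I)\cap T\subseteq J$ and $N(J)\cap S\subseteq I$.*

PROOF. For necessity use (5). Since $N(J)\cap S\subseteq I$, we have $a_S(J)\le\sum_{i\in I,\,j\in J}p^{ij}(x_i^S,x_j^T)$. The corresponding bound on $a_T(I)$ is the negative of this sum, so (11) holds.

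For sufficiency, let each player name a proper coalition containing her, and put $p^{ij}(S,S)=0$. For each unordered pair $S\ne T$, form a bipartite graph with a copy of $S$ on the left and a copy of $T$ on the right. Join $i$ on the left to $j$ on the right if $[i,j]\in E$. The payoffs $p^{ij}(S,T)=-p^{ji}(T,S)$ are transfers along the edges of this graph, and each payoff entry belongs to just one such graph.

We want every right node $j\in T\setminus S$ to pay at least $a_S(j)$ in total, and every left node $i\in S\setminus T$ to pay at least $a_T(i)$. By the flow fact, this is possible on any component that contains a copy of a player in $S\cap T$, since that node is unconstrained. Every other component has sides $I,J$ as in the statement, and (11) makes it possible there too. Each $S$ then guarantees $v(S)$ by naming itself, and so has value $v(S)$. Q.E.D.

In the other direction, every restriction beyond superadditivity disappears as soon as three players may interact at once. The proof is a variant of the construction in [16].

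PROPOSITION 2. *Every superadditive zero-sum function is the coalition function of a sum of zero-sum games, each involving the strategies and payoffs of at most three players.*

PROOF. Each player $j$ names a coalition $S_j\ni j$. Player 1 pays each $j\ne1$ the amount $v(S_j)/|S_j|$. For each $k\in S_j$ with $S_k\ne S_j$, player $j\ne1$ pays player 1 a fine of $(n+1)\max_S|v(S)|$. Each transfer involves only the players $1,j,k$.

Let all members of a proper coalition $S$ name $S$. If $1\notin S$, they receive exactly $v(S)$. If $1\in S$, we show that $\bar S$ receives at most $v(\bar S)$. This is clear if one of its members is fined. Otherwise the coalitions that they name partition $\bar S$, and superadditivity applies. So every proper $S$ can guarantee $v(S)$. Q.E.D.

## 6. Discussion

For zero-sum set functions, three families of inequalities correspond to three kinds of interaction.

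| $\sum_S\mu_Sv(S)\le0$ is imposed for | The functions obtained are those of |
|---|---|
| all balanced $\mu$ | games with constant payoffs |
| all doubly balanced $\mu$ | zero-sum polymatrix games |
| all partitions $\mu$ | sums of three-player zero-sum games, or all zero-sum games |

The first row is the Bondareva–Shapley theorem, since a zero-sum function with a nonempty core is additive. The second is Theorem 1, and the third is Proposition 2 together with [16]. Thus pairwise interaction, which makes equilibria easy to compute, also limits the power that coalitions can have.

Several questions remain. Our construction uses $2^{n-1}-1$ strategies per player, and we do not know the least number that suffices. We do not have a list of the facets of the polymatrix cone for $n\ge6$. Finally, merging the blocks of any partition of the players gives another zero-sum polymatrix game. We have treated the partitions into two blocks, and it would be interesting to characterize the equilibrium payoffs of all these merged games jointly.
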